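# Optimal Trade-off between Communication, Memory and Passes for Quantum Distributed Learning from Synchronized Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum counting lets two parties estimate the correlation of $N$ distributed data points to error $\epsilon$ with $O(\log(N)/\epsilon)$ qubits of communication, but it consults the whole data set about $1/\epsilon$ times. We determine how far this data access can be reduced. Suppose the parties scan their data in step $p$ times, hold $S$ qubits each (classical bits included), and communicate on a schedule fixed in advance. For $N\ge\epsilon^{-2}$ and $S$ above a fixed power of $\log N$, the optimal communication is, up to polylogarithmic factors, $1/\epsilon+1/(\epsilon^2S)$ for one pass and $1/\epsilon+1/(\epsilon^2pS^2)$ for $p\ge2$ passes. The full quadratic advantage therefore needs memory about $1/\epsilon$ with one pass, but only about $1/\sqrt\epsilon$ with two. With polylogarithmic memory it needs about $1/\epsilon$ passes. The algorithm cancels the error of a classical subsample using a small quantum state prepared in the previous pass. The lower bound continues the acceptance probability to complex correlations. The algorithm extends to bounded, well-conditioned least-square and softmax regression with a fixed number of attributes and classes, and is optimal there already for one attribute and two classes.

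---

Training sets often exceed the working memory of the machines that learn from them, and their attributes are often recorded at different sites. Learning then consumes three resources: communication, memory, and passes over the data. Quantum channels can reduce the first. Tang *et al.* [1] used quantum counting [2] to estimate a distributed correlation to error $\epsilon$ with $O(\log(N)/\epsilon)$ qubits, where classical protocols need $\Omega(1/\epsilon^2)$ bits [3,4], and built least-square fitting and softmax regression on this subroutine. Their algorithm makes $O(1/\epsilon)$ calls to oracles that return the data in superposition, and they left the implications of this count open. Without a quantum random access memory, each call can be implemented by one scan of the data [5]. The algorithm then reads the data set $O(1/\epsilon)$ times, whereas classical sampling reads it once.

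Here we show how much rereading and how much memory the communication advantage requires, by giving algorithms and matching lower bounds.

Alice's data are $x_1,\dots,x_N\in\{\pm1\}$ and Bob's are $y_1,\dots,y_N\in\{\pm1\}$. Put $z_i=x_iy_i$. For every input, Alice must output
$$\bar z=\frac1N\sum_{i=1}^N z_i$$
to error $\epsilon$ with probability at least $2/3$. The model is as follows.

- Each party has a memory of $S$ qubits. Classical bits and any initial entanglement count toward $S$.
- The records are presented in the order $1,\dots,N$, to both parties at the same time, in each of $p$ passes. At record $i$, Alice applies an arbitrary quantum channel to her memory, depending on the pass, on $i$ and on $x_i$. Bob does likewise with $y_i$.
- Before, between and after records, the parties may operate on their memories and exchange qubits. The times and lengths of messages are fixed in advance.

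Let $\mathcal C$ be the total number of qubits sent. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log N$.

**Theorem 1.** *There are constants $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, $N\ge\epsilon^{-2}$ and $S\ge\log^cN$, the minimum communication in this model is*
$$
\mathcal C=\begin{cases}\tilde\Theta\left(\dfrac1\epsilon+\dfrac1{\epsilon^2S}\right),&p=1,\\[3mm] \tilde\Theta\left(\dfrac1\epsilon+\dfrac1{\epsilon^2pS^2}\right),&p\ge2.\end{cases}\tag{1}
$$
*The algorithms use no shared randomness or prior entanglement. The lower bounds allow both, hold for every $S\ge1$, and lose no logarithmic factors.*

Earlier work does not determine this trade-off. The $\Omega(1/\epsilon)$ term is known from the polynomial method [6,7], and it does not involve memory. Work on quantum communication for regression and learning [8–11] does not charge for passes over the data. Communication–space trade-offs have been proved for problems with many outputs and random access to the input [12]. Quantum oracle sketching [13] replaces random access by streamed samples on a single machine, but a single machine computes $\bar z$ with one counter.

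The closest algorithm is the parallel amplitude estimation of Oshio, Wada and Yamamoto [14]. If its queries are implemented by scans, it reaches $\mathcal C=\tilde O(1/\epsilon)$ when $pS$ is about $1/\epsilon$. Theorem 1 shows that for $p\ge2$ the correct threshold is $pS^2$ about $1/\epsilon$ (Table I).

**Table I.** Resources for estimating the correlation. Oracle calls in the second and third rows are implemented by scans.

| Method | Passes | Memory | Communication |
|---|---|---|---|
| Classical sampling | $1$ | $\tilde O(1)$ | $\tilde O(1/\epsilon^2)$ |
| Quantum counting [1] | $O(1/\epsilon)$ | $O(\log N)$ | $O(\log(N)/\epsilon)$ |
| Parallel amplitude estimation [14] | $\tilde O(1+1/(\epsilon S))$ | $S$ | $\tilde O(1/\epsilon)$ |
| This work (optimal) | $1$ | $S$ | $\tilde\Theta(1/\epsilon+1/(\epsilon^2S))$ |
| This work (optimal) | $p\ge2$ | $S$ | $\tilde\Theta(1/\epsilon+1/(\epsilon^2pS^2))$ |

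*Estimating correlation.* We describe the algorithms here and analyze them in Section I of the supplementary material (SM). Alice keeps a control qubit, whose Pauli-$Z$ eigenvalue we call $\sigma=\pm1$. By phase estimation, it suffices to apply the phase $e^{-i\sigma s\bar z}$ for values of $s$ up to about $1/\epsilon$.

Divide the stream into $T$ blocks. In each block, the parties store a common random sample of about $m$ records, where $m$ is $S$ divided by a polylogarithmic factor. At the end of the block they add the sample's contribution to the phase, and then erase the sample. For $s\le T$ this costs $\tilde O(1)$ qubits per block. The only defect is the sampling error, of order $1/\sqrt{mT}$. Making it smaller than $\epsilon$ gives the one-pass bound.

With a second pass, the sampling error can be removed from the phase. Attach to each position $i$ a qubit in the state proportional to $|0\rangle+i\sigma tz_i|1\rangle$, for a small real $t$. Choose the sample $I$ by measuring these qubits, using the basis vectors proportional to $|0\rangle+w_i|1\rangle$, where
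$$w_i=\frac{\mathbf 1[i\in I]-\alpha}{\sqrt{\alpha(1-\alpha)}}\tag{2}$$
and $\alpha$ is the nominal sampling rate. The amplitude of an outcome is proportional to $1+i\sigma tz_iw_i$. Its modulus depends on neither $\sigma$ nor $z_i$, so the measurement does not decohere the control qubit. Since $w_i$ takes only two values, a suitable $t$ and $\theta$ give the exact identity
$$\arg\prod_i(1+i\sigma tz_iw_i)=\sigma\Big(\theta\sum_{i\in I}z_i-s\bar z\Big)\pmod{2\pi}.\tag{3}$$
The measurement thus writes the sampling error onto the control qubit. The parties store the sample and cancel the first term, which leaves the phase of the full data set. The mechanism is analogous to suppressing shot noise with squeezed light [15].

The attached qubits are almost all in $|0\rangle$. Their joint state has at most about $s^2/(mT)$ excitations, so it fits in memory as a list of positions when $s\le m\sqrt T$. Its signs $z_i$ are applied during the first pass. One obstacle remains: describing $I$ to Bob would take about $m$ indices per block. We therefore replace the measurement by one whose outcomes are short seeds of a hash function with limited independence.

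Two passes then apply a phase $s=\min(T,m\sqrt T)$ with $\tilde O(T+m)$ qubits. The phases from successive pairs of passes add coherently. Setting $pm\sqrt T\approx1/\epsilon$ gives the term $pT\approx1/(\epsilon^2pm^2)$ in Eq. (1).

*Limits on any protocol.* Draw the pairs $(x_i,y_i)$ independently, with uniform marginals and correlation $\rho$. Let $f(\rho)$ be the probability that Alice's estimate exceeds a threshold. This is a polynomial in $\rho$, bounded by one on $[-1,1]$, and a correct protocol makes it change by a constant over an interval of length $O(\epsilon)$.

Let $r\le\mathcal C$ be the number of gaps between records in which the parties communicate. In SM Section II we prove that, for every even $v\ge2$ and complex $\zeta$,
$$|f(\zeta)|\le4^{\,S[\,2(p-1)+(4r+5p)/v\,]}\qquad\text{whenever }|\zeta|\le\frac1{5\sqrt v}.\tag{4}$$
The term $2(p-1)$ pays for the memory carried between passes. It vanishes for $p=1$, which explains the two cases of Eq. (1). Bernstein's inequality converts Eq. (4) into
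$$r=\Omega\Big(\frac1{\epsilon^2S}\Big)\quad(p=1),\qquad r+p=\Omega\Big(\frac1{\epsilon^2pS^2}\Big)\quad(p\ge2).\tag{5}$$
These bounds hold even if each of the $r$ exchanges is arbitrarily long.

The proof cuts the memory wires between passes, as in Ref. [16], and then runs all passes side by side in a single sweep. It uses a complex two-point inequality for Schatten norms, of the kind studied by Weissler [17] and Kriegler [18]. Analytic continuation of the noise operator goes back to Pisier [19]. Ben-Aroya, Regev and de Wolf [20] used a real Schatten-norm inequality to bound one-way quantum communication.

*Estimating the Hamming distance.* The distance $d$ between the two strings satisfies $d/N=(1-\bar z)/2$, so Eq. (1) also governs estimating $d$ to error $\epsilon N$. At the statistical precision $\epsilon=1/\sqrt N$, which is the gap-Hamming regime, the optimal communication is $\tilde\Theta(\sqrt N)$. The memory needed to reach it is $\tilde\Theta(\sqrt N)$ with one pass and $\tilde\Theta(N^{1/4})$ with two. With polylogarithmic memory, it takes $\tilde\Theta(\sqrt N)$ passes.

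*Least-square fitting.* Now Alice reads $\boldsymbol x_i=(1,x_{i1},\dots,x_{i,M-1})\in[-1,1]^M$ and Bob reads $y_i\in[-1,1]$, with entries given to $O(\log N)$ bits. Assume that
$$\mathbf A=\frac1N\sum_i\boldsymbol x_i\boldsymbol x_i^T\succeq\kappa^{-1}\mathbf 1,$$
where $M$ and $\kappa\ge2$ are constants. The fitted parameters are $\boldsymbol\lambda=\mathbf A^{-1}\frac1N\sum_i\boldsymbol x_iy_i$. Alice can accumulate $\mathbf A$ locally, so only $M$ correlations need communication. Every parameter can therefore be found to error $\epsilon$ within the upper bounds of Eq. (1). The matching lower bounds hold already for $M=2$ (SM Section III).

*Softmax classifier.* Keep these assumptions on Alice's data, and let Bob read labels from a constant number $q$ of classes. Set the last class's parameter vector to zero, and assume that the cross-entropy has a minimizer of Euclidean norm at most a constant $R_0\ge1$. The labels enter the likelihood equations only through $M(q-1)$ correlations [1]. Alice can no longer store the other side of these equations exactly, but polylogarithmically many moments of her data suffice, as in Ref. [21]. The upper bounds of Eq. (1) again apply, with logarithmic powers that depend on $M$. The lower bounds hold already for $M=q=2$ (SM Section IV).

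*Conclusion and Outlook.* For parties reading in step, the largest possible quantum saving in communication is, up to logarithms, a factor $\min(1/\epsilon,S)$ with one pass and $\min(1/\epsilon,pS^2)$ with more. Among protocols with polylogarithmic memory and communication $\tilde O(1/\epsilon)$, the algorithm of Ref. [1] uses essentially the fewest passes possible. With memory about $1/\sqrt\epsilon$, two sequential scans can replace all of its oracle calls.

Our lower bound does not cover parties that read at different speeds or choose message times from the data. We have not optimized local gate counts or the dependence on $M$, $q$ and $\kappa$. It would also be useful to know the trade-off when classical and quantum memory are charged separately.

---

## Supplementary Material

### I. Details of the algorithms

Write $U(\varphi)=e^{-i\varphi Z}$ for a rotation of the control qubit. Errors of quantum operations are measured in diamond norm. In this section, $\tilde O$ hides powers of $\log(NmT/\delta)$. Our final parameter choices make this logarithm $O(\log N)$.

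#### A. Phases from stored samples

**Lemma 1.** *Suppose Alice stores $(x_i)_{i\in I}$ and Bob stores $(y_i)_{i\in I}$. They can apply $U(\theta\sum_{i\in I}z_i)$ to error $\delta$ with $O\big((|\theta||I|+\log(1/\delta))\log(|I|+2)\big)$ qubits of communication and $O(\log(|I|+2))$ additional memory.*

*Proof.* We use the following Hamiltonian simulation theorem [22,23]. If a Hermitian $H$ is the top-left block of a unitary, then $e^{-iuH}$ can be implemented to error $\delta$ with $O(|u|+\log(1/\delta))$ controlled uses of that unitary and its inverse, and $O(1)$ extra qubits.

Alice prepares a uniform superposition over the $|I|$ stored entries, applies the sign $x_i$, and sends the index to Bob. He applies $y_i$ and returns it. Alice reverses the preparation and applies $Z$ to the control qubit. The top-left block of this unitary is $H=Z|I|^{-1}\sum_{i\in I}z_i$. Take $u=\theta|I|$. ∎

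A phase gate of this type also underlies Ref. [14]. When $|I|$ varies, we pad the exchange to its maximum length, so the schedule stays fixed.

#### B. Samples with short descriptions

Fix integers $m,T\ge1$ and an error $0<\delta<1/2$. Treat each record as $4mT$ consecutive identical records. This preserves $\bar z$ and only requires each party to hold its current bit. We keep the name $N$ for the new length. The stream now consists of $T$ blocks of length $n=N/T\ge4m$.

Choose a power of two $\alpha$ with
$$m\le\alpha n<2m,$$
so that $\alpha<1/2$. Put
$$k=\lceil\log_2(T/\delta)\rceil+c_0,\qquad L=12k,$$
where $c_0$ is a sufficiently large absolute constant.

Identify the positions of a block with distinct elements of a field of size $2^{\lceil\log_2n\rceil}$. Fix a subset of the field of density $\alpha$. Let $\mathcal H$ be the set of polynomials of degree less than $25k$ over this field. For $h\in\mathcal H$, let $I(h)$ be the set of positions that $h$ maps into the fixed subset.

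For uniform $h$, the indicators $\mathbf 1[i\in I(h)]$ are $25k$-wise independent with mean $\alpha$. A seed $h$ has $O(k\log N)$ bits. Define
$$\beta(h)=4+\frac{2|I(h)|}m,$$
and call $h$ *typical* if $\beta(h)\le2k$. A typical seed has $|I(h)|\le mk$.

**Lemma 2.** *For uniform $h$,*
$$\mathbb E\Big[\Big(\sum_{j=0}^L\frac{\beta^j}{j!}\Big)^2\mathbf 1[\beta>2k]\Big]=O(2^{-k}).$$
*In particular, $h$ is atypical with probability $O(2^{-k})$.*

*Proof.* Bound the indicator by $(\beta/2k)^k$. The resulting expression is a polynomial of degree at most $2L+k=25k$ in the sampling indicators. Its expectation is therefore the same as under full independence. Since $\beta^k\le k!\,e^\beta$, the expression is at most $2^{-k}e^{3\beta}$. Under full independence,
$$\mathbb E e^{3\beta}\le\exp\big(12+2m(e^{6/m}-1)\big)\le\exp\big(12+2(e^6-1)\big).\qquad∎$$

#### C. The two-pass phase gate

**Lemma 3.** *For $0<s\le\min(T,m\sqrt T)$, the parties can apply $U(s\bar z)$ to error $\delta$ on every input, using two passes, memory $\tilde O(m)$ and communication $\tilde O(T+m)$.*

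*Proof.* **Parameters.** Set
$$\eta=\tan\frac sN,\qquad t=\eta\sqrt{\frac{1-\alpha}\alpha},\qquad\theta=\frac sN+\arctan\frac{\eta(1-\alpha)}\alpha.$$
Define $w_i(h)$ by Eq. (2) with $I=I(h)$. Then $tw_i$ equals $-\eta$ outside the sample and $\eta(1-\alpha)/\alpha$ inside it. Consequently
$$\arctan(tw_i)=\theta\,\mathbf 1[i\in I(h)]-\frac sN.\tag{S1}$$
Since $s/N\le1/4$, we have $\eta\le2s/N$. Also $\alpha N\ge mT$. It follows that
$$\theta\le\frac\eta\alpha\le\frac{2s}{mT}\le\frac2m,\qquad Nt^2\le\frac{4s^2}{mT}\le4m.\tag{S2}$$
Within one block,
$$\sum_i|tw_i|\le\frac\eta\alpha\big(\alpha n+|I(h)|\big)\le\beta(h).\tag{S3}$$

**The auxiliary state.** For a set $E$ of positions, write $z_E=\prod_{i\in E}z_i$. Consider
$$|\psi_\sigma\rangle=\bigotimes_{b=1}^T\Gamma^{-1/2}\sum_{\substack{E_b\subseteq\text{block }b\\|E_b|\le L}}(i\sigma t)^{|E_b|}z_{E_b}|E_b\rangle,\qquad\Gamma=\sum_{j=0}^L\binom njt^{2j}\ge1.$$
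Let $E=\bigcup_bE_b$. In this state, Eq. (S2) gives
$$\mathbb E\,2^{|E|}\le(1+2t^2)^N\le e^{8m}.$$
Hence $|E|>12m+2k$ has probability at most $2^{-2k}$. This probability is independent of $\sigma$ and of the data.

The protocol uses the normalized projection of $|\psi_\sigma\rangle$ onto $|E|\le12m+2k$, stored as a sorted list in $\tilde O(m)$ qubits. The projection changes the final operation by $O(2^{-k})$. We may therefore analyze the unprojected product state.

**First pass.** Controlled on $\sigma$, Alice prepares the state without the signs $z_E$. She copies the list $E$ in the computational basis and sends the copy to Bob. At record $i$, she applies the sign $x_i$ if $i\in E$, and he applies $y_i$ if $i\in E$. After the pass, Bob returns his copy and Alice uncomputes it. This costs $\tilde O(m)$ qubits.

**Second pass.** Before block $b$, Alice moves $E_b$ from the list to a separate register and applies
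$$|E_b\rangle\longmapsto|\mathcal H|^{-1/2}\sum_{h\in\mathcal H}\prod_{i\in E_b}w_i(h)\,|h\rangle.\tag{S4}$$
The $w_i$ have mean zero and variance one, and are $2L$-wise independent. Their products over sets of size at most $L$ are therefore orthonormal, so Eq. (S4) is an isometry.

Alice measures $h$ and sends it to Bob. If $h$ is typical, both store their bits at the positions $I(h)$ while reading the block. They then apply $U(\theta\sum_{i\in I(h)}z_i)$ by Lemma 1, with error $2^{-k}$, and erase the sample and the seed. If $h$ is atypical, they send dummy messages.

For typical seeds, $\theta|I(h)|\le2k$. Each block therefore costs $\tilde O(1)$ qubits, and the memory remains $\tilde O(m)$.

**Correctness.** The amplitude of outcome $h$ is $g_\sigma(h)/\sqrt{\Gamma|\mathcal H|}$, where
$$g_\sigma(h)=\sum_{\substack{E\subseteq\text{block }b\\|E|\le L}}\ \prod_{i\in E}\big(i\sigma tz_iw_i(h)\big).$$
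The numbers $g_{+1}(h)$ and $g_{-1}(h)$ are complex conjugates. So the outcome probability is independent of $\sigma$, and outcome $h$ applies the unitary $e^{iZ\arg g_{+1}(h)}$ to the control qubit.

By Eq. (S3), $|g_\sigma(h)|\le\sum_{j\le L}\beta(h)^j/j!$. Since $\Gamma\ge1$, Lemma 2 shows that the measured seed is atypical with probability $O(2^{-k})$.

For a typical seed, Eq. (S3) also gives
$$\Big|g_{+1}(h)-\prod_{i\in\text{block }b}(1+itz_iw_i)\Big|\le\sum_{j>L}\frac{(2k)^j}{j!}\le\sum_{j>L}\Big(\frac{2ek}j\Big)^j\le2^{-L}.$$
The product has modulus at least one. By Eq. (S1), its argument is
$$\theta\sum_{i\in I(h)}z_i-\frac sN\sum_{i\in\text{block }b}z_i\pmod{2\pi}.$$
The stored-sample rotation cancels the first term. Block $b$ thus applies $U\big(\frac sN\sum_{i\in\text{block }b}z_i\big)$ to error $O(2^{-k})$. The $T$ blocks together apply $U(s\bar z)$ to error $O(T2^{-k})$, which is at most $\delta$ when $c_0$ is large enough. ∎

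#### D. Upper bounds in Theorem 1

We use Kitaev's phase estimation [24]. Let $J=\lceil\log_2(2/\epsilon)\rceil$ and $\Phi=2^{J-1}\le2/\epsilon$. To estimate $a\in[-2,2]$, prepare $O(\log J)$ qubits in $|+\rangle$ for each $j=0,\dots,J$, and apply $U(2^{j-1}a)$ to them. With probability at least $0.99$, measurements in the $X$ and $Y$ bases give every $2^ja$ modulo $2\pi$ to within $\pi/4$. Successive refinement then determines $a$ to error $2^{-J}\pi/4\le\epsilon/2$.

All these control qubits are processed in the same passes. This multiplies memory and communication by $\tilde O(1)$. Let $m_0=\lfloor S/\log^cN\rfloor\ge1$, with $c$ large enough that any $m\le m_0$ fits in memory.

**Two or more passes.** Set
$$u=\min(\lfloor p/2\rfloor,\Phi),\qquad m=\min(m_0,\lceil\Phi/u\rceil),\qquad T=\Big\lceil\max\Big(\frac\Phi u,\frac{\Phi^2}{u^2m^2}\Big)\Big\rceil.$$
For a control qubit at scale $j$, apply Lemma 3 successively $u$ times with $s=2^{j-1}/u$. Choose $\delta$ so that all gate errors sum to at most $0.01$. Up to logarithms, the communication is
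$$u(T+m)=O\Big(\Phi+\frac{\Phi^2}{um^2}\Big).$$
If $u=\Phi$ or $m=\lceil\Phi/u\rceil$, the second term is at most $\Phi$. Otherwise it is $O(\Phi^2/(pm_0^2))$. This proves the upper bound for $p\ge2$.

**One pass.** Set $m=\min(m_0,\lceil\epsilon^{-2}\rceil)$ and $T=\lceil400/(\epsilon^2m)\rceil$. For each block, Alice sends an independent uniform seed, and the parties store the sample if the seed is typical. Define
$$\hat z=\frac1{\alpha N}\sum_{i\text{ sampled}}z_i.$$
Its mean is $\bar z$. By pairwise independence, its variance is at most $1/(\alpha N)\le\epsilon^2/400$. So $|\hat z-\bar z|\le\epsilon/2$ with probability at least $0.99$.

Using the same samples for all control qubits, apply Lemma 1 in each block with $\theta=s/(\alpha N)$, where $s=2^{j-1}$. The rotations multiply to $U(s\hat z)$. Since $\theta|I|\le sk/T$, their total cost is $\tilde O(s+T)$. Choose $\delta$ so that gate errors and atypical seeds contribute at most $0.01$. Phase estimation of $\hat z$ then proves the upper bound for $p=1$. ∎

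### II. Proof of the lower bounds

For complex $\zeta$, define
$$\mathbb E_\zeta[g]=4^{-N}\sum_{x,y}g(x,y)\prod_{i=1}^N(1+\zeta x_iy_i).$$
For $\zeta\in[-1,1]$, this is the expectation over independent pairs with correlation $\zeta$. If a protocol accepts with probability $P(x,y)$, put $f(\zeta)=\mathbb E_\zeta[P]$.

**Proposition 4.** *Suppose $|f(\rho)-f(0)|\ge1/4$ for some $0<\rho\le1$. Then $\mathcal C=\Omega(1/\rho)$. Moreover, $\mathcal C=\Omega(1/(\rho^2S))$ if $p=1$, and $\mathcal C=\Omega(1/(\rho^2pS^2))$ if $p\ge2$.*

This implies the lower bounds of Theorem 1. Take $\rho=26\epsilon$, and accept when the estimate exceeds $13\epsilon$. Since $N\ge\epsilon^{-2}$, Chebyshev's inequality puts $\bar z$ within $10\epsilon$ of its mean with probability at least $0.99$. Hence $f(0)\le0.34$ and $f(\rho)\ge0.66$.

By averaging, we may fix any shared randomness while preserving the gap. The rest of this section proves Proposition 4.

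#### A. A two-point inequality

Write $\|W\|_v=(\operatorname{Tr}(W^\dagger W)^{v/2})^{1/v}$. The following lemma is a version, with unoptimized constants, of the analyticity results of Refs. [17,18]. We give a direct proof.

**Lemma 5.** *Let $v\ge2$ be even and $|\zeta|\le1/(5\sqrt v)$. For complex square matrices $a,b$,*
$$\|a+\zeta b\|_v^v+\|a-\zeta b\|_v^v\le\|a+b\|_v^v+\|a-b\|_v^v.$$

*Proof.* Let $Q_w(b)$ be the second derivative of $\|w+ub\|_v^v$ at $u=0$, for real $u$. We first show that
$$Q_w(ib)\le2v\,Q_w(b).\tag{S5}$$
Put
$$\hat w=\begin{pmatrix}0&w\\w^\dagger&0\end{pmatrix},\qquad\hat b=\begin{pmatrix}0&b\\b^\dagger&0\end{pmatrix}.$$
Then $\operatorname{Tr}\hat w^v=2\|w\|_v^v$. In an eigenbasis of $\hat w$, with eigenvalues $\mu_j$,
$$Q_w(b)=\frac v2\sum_{j,l}\Delta(\mu_j,\mu_l)|\hat b_{jl}|^2,\qquad\Delta(\mu,\nu)=\sum_{e=0}^{v-2}\mu^e\nu^{v-2-e}.$$
If $\mu$ and $\nu$ have opposite signs, then $\Delta=(|\mu|^{v-1}+|\nu|^{v-1})/(|\mu|+|\nu|)$. Otherwise all its summands are nonnegative. In both cases,
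$$\tfrac12\max(|\mu|,|\nu|)^{v-2}\le\Delta(\mu,\nu)\le(v-1)\max(|\mu|,|\nu|)^{v-2}.$$
The sum $\sum_{j,l}\max(|\mu_j|,|\mu_l|)^{v-2}|\hat b_{jl}|^2$ is unchanged when $\hat b$ is conjugated by a unitary that commutes with $\hat w^2$. Replacing $b$ by $ib$ is such a conjugation, by $\operatorname{diag}(i\mathbf 1,\mathbf 1)$. This proves Eq. (S5).

Now let $F(\zeta)=\|a+\zeta b\|_v^v+\|a-\zeta b\|_v^v$. This is a smooth, even, convex function on $\mathbb C=\mathbb R^2$. By Eq. (S5) and the Cauchy–Schwarz inequality, its Hessian at every point satisfies
$$|D^2F[\xi,i\xi]|\le\sqrt{2v}\,D^2F[\xi,\xi].$$
Its gradient vanishes at zero. Integrating along the segment from $0$ to $\zeta$ gives
$$|DF_\zeta[i\zeta]|\le\sqrt{2v}\,DF_\zeta[\zeta].$$
Set $\omega=1/\sqrt{2v}\le1/2$. The last inequality shows that $F$ is nonincreasing along both curves $u\mapsto e^{-u(1\pm i\omega)}$, $u\ge0$.

Thus $F\le F(1)$ at the four points $\pm e^{-1\pm i\omega}$. By convexity, the same holds on the rectangle they span. This rectangle contains the disc of radius $e^{-1}\sin\omega\ge1/(5\sqrt v)$. ∎

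#### B. Growth at complex correlations

We now prove Eq. (4). Let $D=4^S$ be the dimension of the two memories together.

**Cutting between passes.** Let $\mathcal N_\ell(x,y)$ be the channel implemented by pass $\ell$, including the gap that follows it. Absorb the initial gap into the initial state $\varrho$. For an accepting effect $0\preceq\Pi\preceq\mathbf 1$,
$$P(x,y)=\operatorname{Tr}[\Pi\,\mathcal N_p\circ\cdots\circ\mathcal N_1(\varrho)].$$
Every operator $X$ equals $\sum_G\operatorname{Tr}(GX)\,G/D$, where the sum runs over the $D^2$ Pauli strings. Inserting this expansion between passes gives
$$P=\sum_{G_1,\dots,G_{p-1}}\operatorname{Tr}\Big[(G_1\otimes\cdots\otimes G_{p-1}\otimes\Pi)\,\mathcal N\Big(\varrho\otimes\frac{G_1}D\otimes\cdots\otimes\frac{G_{p-1}}D\Big)\Big],$$
where $\mathcal N=\bigotimes_\ell\mathcal N_\ell$ acts on $p$ separate registers.

There are $D^{2(p-1)}$ terms. Each has an input of trace norm one and an observable $W$ with $\|W\|_\infty\le1$. Writing a star for the adjoint channel, it suffices to prove
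$$\big\|\mathbb E_\zeta[\mathcal N^*(W)]\big\|_\infty\le D^{(4r+5p)/v}.\tag{S6}$$

**Ordering the operations.** Cut each pass into intervals at the gaps where communication occurs. There are at most $r+p$ intervals in total. On an interval $(a,b]$ of pass $\ell$, the evolution is the composition of two channels on register $\ell$:

1. Alice's local processing, which depends only on $x_{a+1},\dots,x_b$.
2. Bob's local processing, which depends only on $y_{a+1},\dots,y_b$, followed by the data-independent operations in the next gap.

Schedule the first channel at time $a$ and the second at time $b$. At equal times, put channels of the second kind first. This preserves the order within every register, even when different passes communicate at different positions. We obtain
$$\mathcal N=\mathcal O_N\circ\cdots\circ\mathcal O_0,$$
where $\mathcal O_j$, the composition of the channels scheduled at time $j$, depends only on $(y_{\le j},x_{>j})$.

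**Sweeping through the data.** Define $W_N(y)=\mathcal O_N^*(W)$. For $j=N-1,\dots,0$, define
$$W_j(y_{\le j},x_{>j})=\mathcal O_j^*\Big(\sum_{y_{j+1}=\pm1}\frac{1+\zeta x_{j+1}y_{j+1}}2\,W_{j+1}(y_{\le j+1},x_{>j+1})\Big).$$
None of $\mathcal O_0,\dots,\mathcal O_j$ depends on $y_{j+1}$. Therefore
$$\mathbb E_\zeta[\mathcal N^*(W)]=2^{-N}\sum_xW_0(x).$$

We track the quantity $(\mathbb E\|W_j\|_v^v)^{1/v}$, where the expectation is over uniform values of the $N$ arguments. For the constant operator $W$, it is at most $D^{p/v}$.

With the other arguments fixed, the sum over $y_{j+1}$ sends $a+y_{j+1}b$ to $a+\zeta x_{j+1}b$. By Lemma 5, this does not increase the tracked quantity.

A channel on one register has a Stinespring environment of dimension at most $D^2$. Its adjoint, extended to all registers, has the form $X\mapsto V^\dagger(X\otimes\mathbf 1_{D^2})V$ with $V$ an isometry. It therefore increases $\|X\|_v$ by a factor of at most $D^{2/v}$.

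There are at most $2(r+p)$ channels, so the final value is at most $D^{p/v}D^{4(r+p)/v}$. The triangle inequality and $\|\cdot\|_\infty\le\|\cdot\|_v$ give Eq. (S6), and hence Eq. (4).

#### C. From growth to communication

**Lemma 6.** *Let $f$ be a real polynomial with $|f|\le1$ on $[-1,1]$ and $|f(\zeta)|\le e^A$ for $|\zeta|\le\tau$, where $A\ge0$ and $0<\tau\le1$. If $\rho>0$ and $|f(\rho)-f(0)|\ge1/4$, then $1/\rho=O((1+A)/\tau)$.*

*Proof.* We may assume $\rho\le\tau/4$. Let $g$ be the Taylor truncation of $f$ to degree $d=\lceil A/\ln2\rceil+4$. Cauchy's estimates give $|f-g|\le e^A2^{-d}\le1/16$ for $|\zeta|\le\tau/2$.

Bernstein's inequality says that a polynomial of degree $d$ bounded by $K$ on $[-a,a]$ has derivative at most $dK/\sqrt{a^2-u^2}$ in absolute value at $u$. With $a=\tau/2$ and $K=17/16$, it gives $|g'|\le3d/\tau$ on $[0,\tau/4]$. Hence
$$\frac3{16}\le|g(\rho)-g(0)|\le\frac{3d\rho}\tau.\qquad∎$$

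*Proof of Proposition 4.* Without communication, Alice's output depends only on $x$, and $f$ is constant. So $\mathcal C\ge r\ge1$.

We first recover the known bound $\mathcal C=\Omega(1/\rho)$. Linial and Shraibman [25] showed that the acceptance probability of an entanglement-assisted protocol with $\mathcal C$ qubits can be written as $P(x,y)=\langle a_x,b_y\rangle$, with real vectors satisfying $\max_x\|a_x\|\max_y\|b_y\|\le2^{O(\mathcal C+1)}$. In terms of Fourier coefficients,
$$f(\zeta)=\sum_{E\subseteq\{1,\dots,N\}}\zeta^{|E|}\langle\hat a(E),\hat b(E)\rangle.$$
By Cauchy–Schwarz and Parseval, $|f(\zeta)|\le2^{O(\mathcal C)}$ for $|\zeta|\le1$. Lemma 6 gives $\mathcal C=\Omega(1/\rho)$.

For $p=1$, take $v=2S(r+1)$ in Eq. (4). Then $A=O(1)$, and Lemma 6 gives $1/\rho=O(\sqrt{Sr})$. Hence $\mathcal C\ge r=\Omega(1/(\rho^2S))$.

For $p\ge2$, take $v=2\lceil(r+p)/p\rceil$. Then $A=O(pS)$, and Lemma 6 gives
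$$\frac1\rho=O\big(S\sqrt{p(r+p)}\big).$$
These two estimates prove Eq. (5). If $\mathcal C\ge p$, then $2\mathcal C\ge r+p=\Omega(1/(\rho^2pS^2))$. If $\mathcal C<p$, then $\mathcal C\ge\mathcal C^2/p=\Omega(1/(\rho^2p))$, which is stronger than required. ∎

### III. Least-square fitting

**Upper bound.** Round a number in $[-1,1]$ to an average of $K=O(1/\epsilon)$ signs. The product of two rounded numbers is then the average of the $K^2$ pairwise products of their signs. While holding the current record, the parties generate these $K^2$ sign pairs as virtual records. Section I therefore estimates a correlation of bounded real data to any constant multiple of $\epsilon$, at the same cost up to logarithms.

Run this procedure in parallel for the $M$ entries of $\frac1N\sum_i\boldsymbol x_iy_i$, each to error $\epsilon/(\kappa\sqrt M)$. Medians of a constant number of parallel repetitions make all estimates correct with probability at least $2/3$. Alice accumulates $\mathbf A$ in $O(\log N)$ bits during the first pass. Since $\|\mathbf A^{-1}\|_\infty\le\kappa$ in operator norm, her estimate of $\boldsymbol\lambda$ has Euclidean error at most $\epsilon$.

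**Lower bound.** Take $\boldsymbol x_i=(1,x_i)$, and draw $(x_i,y_i)$ as in Section II, with correlation $0$ or $26\epsilon$. With probability at least $0.97$, the averages $\bar x,\bar y,\bar z$ are all within $10\epsilon$ of their means. For small $\epsilon$, this event implies $\mathbf A\succeq\frac12\mathbf 1$.

One of the normal equations reads
$$\bar z=\lambda_0\bar x+\lambda_1.$$
Alice can count $\bar x$ with $O(\log N)$ extra bits, which changes $S\ge\log^cN$ by at most a constant factor. A fitting protocol then gives her $\bar z$ to error $2\epsilon$. Thresholding at $13\epsilon$ gives $f(0)\le0.36$ and $f(26\epsilon)\ge0.64$, so Proposition 4 applies. ∎

### IV. Softmax regression

**Upper bound.** Let $\boldsymbol\Lambda=(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_{q-1})$ and $\boldsymbol\lambda_q=0$. Let $P_j(\boldsymbol x,\boldsymbol\Lambda)$ be the model probability of class $j$. The gradient of the average cross-entropy with respect to $\boldsymbol\lambda_j$ is
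$$\frac1N\sum_iP_j(\boldsymbol x_i,\boldsymbol\Lambda)\,\boldsymbol x_i-\frac1N\sum_i\mathbf 1[y_i=j]\,\boldsymbol x_i.\tag{S7}$$
On the ball $\|\boldsymbol\Lambda\|\le R_0$, all class probabilities are bounded below by a positive constant. Together with $\mathbf A\succeq\kappa^{-1}\mathbf 1$, this makes the loss $\mu$-strongly convex on the ball, for a constant $\mu>0$.

The second sum in Eq. (S7) consists of bounded correlations, which the parties estimate as in Section III.

For the first sum, the map $\boldsymbol x\mapsto P_j(\boldsymbol x,\boldsymbol\Lambda)\boldsymbol x$ is analytic and bounded in a fixed complex neighborhood of $[-1,1]^M$, uniformly over the ball. Its tensor Chebyshev coefficients therefore decay geometrically. Truncation at degree $O(\log(1/\epsilon))$ in each variable has error at most any prescribed constant multiple of $\epsilon$. In the first pass, Alice accumulates the corresponding $O(\log^M(1/\epsilon))$ moments of her data, each to $O(\log N)$ bits.

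She can now evaluate the whole gradient to error $\mu\epsilon/2$, simultaneously for all points of the ball. She outputs a point whose approximate gradient has norm at most $\mu\epsilon/2$. Such a point exists, because the true minimizer is one. Its true gradient has norm at most $\mu\epsilon$, so by strong convexity it lies within $\epsilon$ of the minimizer.

**Lower bound.** Use the distribution of Section III, with labels $y_i=\pm1$. On the same event of probability at least $0.97$, the empirical means of $y$ conditioned on $x=\pm1$ are $(\bar y\pm\bar z)/(1\pm\bar x)=O(\epsilon)$. For small $\epsilon$, the minimizer therefore exists and has norm at most one. It satisfies the likelihood equation
$$\bar z=\frac1N\sum_ix_i\tanh\frac{\lambda_0+\lambda_1x_i}2.$$
The right side depends only on $\bar x,\lambda_0,\lambda_1$, and is $1/2$-Lipschitz in each parameter. A fitting protocol thus gives Alice $\bar z$ to error $\epsilon$, and Proposition 4 applies as before. ∎
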